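# Primal retrieval from randomly rescaled dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cardinality constraint does not depend on the lengths of the atoms, but its convex relaxation does. This freedom is used to remove nondegeneracy assumptions from dual-based primal retrieval. After a small random rescaling of any compact dictionary, a top-$k$ rule solves the cardinality-constrained problem exactly in polynomially many dual iterations, provided that the rescaled relaxation has a feasible solution with $k$ atoms. No condition number of the measurement operator enters the bound. A rescaling of relative size $\rho$ creates a margin of order $\rho/(k\log N)$ for $N$ atoms and $\rho/(kn)$ for $n\times n$ matrices, and matching impossibility results are given. For least squares with Gaussian noise and a finite dictionary, the sparsity hypothesis is needed only for the original relaxation.

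**Keywords:** convex analysis, sparse optimization, low-rank optimization, primal retrieval, isolation lemma

## 1 Introduction

Consider a dictionary $\mathcal A$, a linear operator $M$, and observations $b\in\mathbb R^m$ that are to be explained by a few atoms:

$$\text{find } x \quad\text{such that}\quad f(b-Mx)\le\alpha \quad\text{and}\quad \operatorname{card}_{\mathcal A}(x)\le k. \tag{P}$$

Here $f$ is a smooth convex loss, and $\operatorname{card}_{\mathcal A}(x)$ is the least number of atoms whose conic hull contains $x$.

Fan, Fang, and Friedlander [12] solve (P) without storing the primal iterates of a convex relaxation. They run a dual method, select the $k$ atoms that score best against the current dual vector, and refit the data on those atoms. Suppose that the dual error decays like $t^{-\mu}$. For a finite dictionary, their method stops after $O(\delta^{-2/\mu})$ iterations if every inactive atom misses the top score by a margin $\delta>0$. For rank-one matrices, their analysis needs a singular-value gap and reaches misfit $\alpha+\epsilon$ after $O(\epsilon^{-4/\mu})$ iterations. They leave other dictionaries open.

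The margin can be zero. However, it belongs to the relaxation and not to (P), because multiplying each atom by its own positive number leaves $\operatorname{card}_{\mathcal A}$ unchanged. We therefore ask: *how large a margin can be guaranteed by choosing the lengths of the atoms, without knowing the solution?*

We rescale at random, by a relative amount $\rho$, and obtain the following results. The orders shown are for a fixed failure probability.

1. For $N$ atoms, a $k$-sparse solution has margin $\Omega(\rho/(k\log N))$, whatever $M$ and $b$ are. The same construction gives a retrieval rule for every compact dictionary (Theorem 5).
2. For $n\times n$ matrices, a solution of rank at most $k$ has margin $\Omega(\rho/(kn))$. At the cost of logarithmic factors, the rescaling fits in $O(kn\log^6n)$ words (Proposition 6).
3. Retrieval terminates with $\epsilon=0$, in the spectral case as well (Corollary 8).
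4. No random rescaling improves the first order when $k\le\sqrt N$. No affine one improves the second over all convex losses (Theorem 9).
5. For least squares with noisy data, a polynomially small rescaling barely lowers the probability that the relaxation is $k$-sparse when the dictionary is finite. For other dictionaries, the number of atoms is controlled by the degrees of freedom of the original relaxation (Theorem 10).

### 1.1 Approach

Algorithm 1 adds one step to the method of [12].

> **Algorithm 1** (rescaled primal retrieval)
>
> 1. Draw weights $w(a)\in[1-\rho,1]$, and replace each atom $a$ by $a/w(a)$.
> 2. For $t=1,2,\dots$, obtain the next iterate $y^{(t)}$ of any dual method for the rescaled relaxation.
> 3. Form a cone $\mathsf{EssCone}_k(y^{(t)})$ of points of cardinality at most $k$. If it contains an $x$ with $f(b-Mx)\le\alpha$, return $x$. Otherwise continue with step 2.

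The analysis has three elements. The first is an isolation inequality. Raising the price of the unused atoms keeps the solution and increases its margin. We show that this operation cannot decrease volume in the space of prices, so small margins are rare.

The second element is shrinkage. A penalized solution underfits by a definite amount, and the refit in step 3 recovers that amount. The gain pays for the error in the retrieved atoms.

The third element is a divergence identity, which shows that the distribution of the number of atoms is stable under rescaling.

## 2 Related work

Apart from [12], the closest retrieval method is that of Ding et al. [9] for semidefinite programs. It assumes strict complementarity and returns an approximate solution whose error depends on an eigenvalue gap and on the conditioning of the constraints. Díaz et al. [8] study active-set identification in degenerate problems, using primal–dual iterates.

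Nondegeneracy is known to hold for generic costs [1, 11], but these results give no margin. Quantitative versions for discrete and linear optimization include the isolation lemma [19], its randomness-efficient form [7], and the smoothed analyses [2, 23]. Friedlander et al. [14] and Friedlander [13] bound margins over polytopes through the Gaussian measure of translated cones. The last step in the proof of Theorem 3 is an estimate of that kind. Our additional step allows the translation to vary over a continuum of solutions, and it is related to the volume estimates of Caravenna and Daneri [6]. Smoothed analyses of low-rank factorization [4] work at ranks of order $\sqrt m$, whereas we need a gap at the rank of the solution.

Random penalty weights appear in the randomized lasso [18], and refitting is a standard remedy for shrinkage [3]. Both are used there for statistical purposes. Our spectral weights rely on restricted isometries [5, 17, 21]. Theorem 10 uses Reilly's divergence identity [22] and the link between sparsity and degrees of freedom [10]. It is related to the Hölder continuity of support measures [15].

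## 3 Preliminaries

Throughout, $\mathcal A$ is compact and $f:\mathbb R^m\to[0,\infty)$ is convex and $L$-smooth. We fix $k\ge1$, a penalty $\lambda>0$, a size $\rho\in(0,1/2]$, and a failure probability $\beta\in(0,1)$. Let $R=\max_{a\in\mathcal A}\|Ma\|>0$, and let $\kappa$ be any number such that

$$\kappa\ \ge\ 1+12LR^2f(b)/\lambda^2. \tag{1}$$

Thus $\kappa$ only compares the size of the data with the penalty. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ are the spectral, Frobenius, and nuclear norms.

A *decomposition* of $x$ is a finite sum $x=\sum c_aa$ with $c_a>0$. Its *mass* is $\sum c_a$ and its *cost* is $\sum c_aw(a)$. The least cost, $\gamma_w(x)$, is the gauge of the dictionary $\{a/w(a)\}$. Weights are *admissible* if they lie in $[1-\rho,1]$. We count an inadmissible draw as a failure of Algorithm 1.

## 4 Rescaled atomic-sparse optimization

For admissible weights, the penalized relaxation and its dual are

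$$\min_x\ f(b-Mx)+\lambda\gamma_w(x), \tag{P$_w$}$$

$$\min_y\ d(y):=f^*(y)-\langle b,y\rangle\quad\text{subject to}\quad \langle Ma,y\rangle\le\lambda w(a)\ \ \forall a\in\mathcal A. \tag{D$_w$}$$

A solution $x^*$ exists. The dual solution $y^*=\nabla f(b-Mx^*)$ is unique, and every feasible $y$ satisfies $\|y-y^*\|^2\le2L(d(y)-d(y^*))$. Define the *reduced costs* and the *scaled dual error* by

$$s_y(a)=w(a)-\langle Ma,y\rangle/\lambda,\qquad \xi(y)=R\|y-y^*\|/\lambda .$$

Then $|s_y(a)-s_{y^*}(a)|\le\xi(y)$.

An *optimal decomposition* is a least-cost decomposition of a solution. The function $s_{y^*}$ is nonnegative and vanishes on the atoms of every optimal decomposition. Let $k_w$ be the least number of atoms in an optimal decomposition. The following is the standing assumption of [12], applied to the relaxation that we solve.

**Assumption 1.** $f(b-Mx^*)\le\alpha$ and $k_w\le k$.

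Carathéodory's theorem always gives $k_w\le\operatorname{rank}M$. Section 7 relates the assumption to the original dictionary. Without rescaling, the assumption does not suffice for any rule based on the dual vector.

**Example 2** (Limitation of a fixed dictionary). Take $\mathcal A=\{e_1,\dots,e_4\}$, $w\equiv1$, $\lambda=1$, $f=\frac12\|\cdot\|^2$, $\alpha=\frac12$, and $k=3$. Let $M$ have the four columns $(\pm1,\pm1,1)$.

For $b=(0,0,1)+10Me_j$, the unique solution is $10e_j$, and it solves (P). The dual solution is $(0,0,1)$ for every $j$. Any three atoms selected from this vector omit some $e_j$. For the corresponding $b$, the refitted residual has norm at least $10\sqrt2$.

Here $\operatorname{rank}M=3$, so the condition $k_w\le3$ survives every rescaling.

## 5 Atom isolation

We state the main tool abstractly, because we apply it to two different families of weights. Let $\Theta$ be a nonempty set, and let $h:\Theta\to\mathbb R$ and $z:\Theta\to\mathbb R^p$ be arbitrary. Put

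$$V(c)=\inf_{\theta\in\Theta}\ h(\theta)+\langle c,z(\theta)\rangle .$$

Let $B\subseteq\mathbb R^p$ be a Borel set. A *certificate map* is a bounded Borel map $v:B\to\mathbb R^p$ such that

$$\langle v(\zeta),\zeta\rangle=0\quad\text{and}\quad\langle v(\zeta),z(\theta)\rangle\ge0\qquad\forall\zeta\in B,\ \theta\in\Theta .$$

In our applications, $B$ describes the sparse candidates, and $\langle v(\zeta),z(\theta)\rangle$ measures the part of $\theta$ outside the support of $\zeta$. A minimizer $\theta^*$ with $z(\theta^*)\in B$ is *$\tau$-isolated* if

$$h(\theta)+\langle c,z(\theta)\rangle\ \ge\ V(c)+\tau\,\langle v(z(\theta^*)),z(\theta)\rangle\qquad\forall\theta\in\Theta .$$

**Theorem 3** (Isolation). *Let $c=\bar c+\eta g$, where $g$ is standard Gaussian and $\eta>0$. Outside an event of probability at most*

$$\frac{\tau\,\omega}{\eta},\qquad\text{where}\quad \omega=\mathbb E\sup_{\zeta\in B}\langle g,v(\zeta)\rangle_+ ,$$

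*every minimizer $\theta^*$ with $z(\theta^*)\in B$ is $\tau$-isolated.*

The bound does not involve $h$, which is why $M$ and $b$ will not affect the margin. The map $z$ need not be injective, which will allow us to use far fewer random numbers than variables.

## 6 Primal retrieval

The next lemma shows that the retrieved atoms need only be approximately correct.

**Lemma 4** (Gain from refitting). *Let the weights be admissible, and let $x^*$ have an optimal decomposition of mass $\nu>0$. Suppose that*

$$\|M(x^*-\tilde x)\|\le\frac{R\nu}{4\kappa}\qquad\text{and}\qquad\langle y^*,M(x^*-\tilde x)\rangle\le\frac{\lambda\nu}{4\kappa}.$$

*Then some positive multiple $\hat x$ of $\tilde x$ satisfies*

$$f(b-M\hat x)\ \le\ f(b-Mx^*)-\frac{\lambda^2}{60LR^2}. \tag{2}$$

We say that *retrieval succeeds at $y$* if $x^*=0$ or if $\mathsf{EssCone}_k(y)$ contains a point that satisfies (2). In either case, the cone contains a point that fits at least as well as $x^*$.

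### 6.1 Primal retrieval for polyhedral and general atomic sets

Cover $\mathcal A$ by nonempty compact *patches* $\mathcal A_1,\dots,\mathcal A_N\subseteq\mathcal A$ such that each $M\mathcal A_j$ has diameter at most $R/(4\kappa)$. Single atoms will do for a finite dictionary. A curve whose image has length $\ell$ needs $O(1+\kappa\ell/R)$ patches, and $N\le(1+16\kappa)^m$ is always possible. An atom in several patches is treated as a separate copy in each.

With independent standard Gaussians $g_0,\dots,g_N$, give all atoms in patch $j$ the weight

$$w_j=1-\rho/2+\eta(g_0+g_j),\qquad \eta=\frac{\rho}{4\sqrt\Lambda},\qquad\Lambda=\log(4N/\beta).$$

Given $y$, let $\hat a_j$ minimize $s_y$ on $\mathcal A_j$. Define $\mathsf{EssCone}_k(y)$ as the conic hull of the $k$ atoms $\hat a_j$ with smallest reduced cost, or of all of them if $N<k$.

**Theorem 5** (Arbitrary dictionaries). *Let $\delta=\beta\rho/(16k\Lambda)$. With probability at least $1-\beta$, the weights are admissible and, if $k_w\le k$, the following hold.*

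*a) Some optimal decomposition uses at most $k$ patches, and $s_{y^*}\ge\delta$ on all other patches.*

*b) Retrieval succeeds at every $y$ with $\xi(y)\le\xi_0:=\min\{\delta/3,\ 1/(8\kappa)\}$.*

The required accuracy depends only on $\log N$. The rule itself optimizes over each patch, so it is cheap only when $N$ is moderate.

### 6.2 Primal retrieval for spectral atomic sets

Now let $\mathcal A=\{uv^T:u,v\in\mathbb R^n,\ \|u\|=\|v\|=1\}$ and $k<n$. Patch weights would destroy the structure that makes this dictionary tractable. We use *affine* weights instead:

$$w(a)=w_0+\langle C,a\rangle,\qquad\text{so that}\qquad\gamma_w(X)=w_0\|X\|_*+\langle C,X\rangle .$$

Then $k_w$ is the least rank of a solution. Pataki's bound [20] gives $k_w(k_w+1)/2\le m$.

A dense random $C$ would need the storage that retrieval is meant to save. We therefore fix a linear map $\Phi:\mathbb R^{n\times n}\to\mathbb R^p$ such that

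$$\tfrac23\|X\|_F\le\|\Phi X\|\le\tfrac43\|X\|_F\qquad\text{whenever }\operatorname{rank}X\le18k. \tag{3}$$

With high probability, a normalized Gaussian map satisfies (3) with $p=O(kn)$ [5]. So does a random sample of $p=O(kn\log^6n)$ normalized Pauli matrices [17, Theorem 2.1], after $X$ is padded with zeros to an order that is a power of two. Up to a scalar, a Pauli matrix is a real signed permutation specified by $O(\log n)$ bits.

For a standard Gaussian $(g_0,g)\in\mathbb R\times\mathbb R^p$, set

$$w_0=1-\rho/2+\eta g_0,\qquad C=\eta\,\Phi^*g,\qquad\eta=\frac{\rho}{10\sqrt\Lambda},\qquad\Lambda=n+\log(2/\beta).$$

With the Pauli map, $C$ is stored in $O(p)$ words. It is applied to a vector in $O(pn)$ operations and $O(n)$ workspace.

For a matrix with compact singular value decomposition $U\Sigma V^T$, write $P^\perp H=(I-UU^T)H(I-VV^T)$. A minimizer $X^*$ of $F+\gamma_w$ has *margin $\delta$* if

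$$F(X)+\gamma_w(X)\ \ge\ F(X^*)+\gamma_w(X^*)+\delta\|P^\perp X\|_*\qquad\forall X, \tag{4}$$

where $P^\perp$ is formed from $X^*$.

**Proposition 6** (Spectral margin). *Let $F:\mathbb R^{n\times n}\to\mathbb R\cup\{+\infty\}$ be any proper function, and let*

$$\delta=\frac{\beta\rho}{80\sqrt{kp\Lambda}} .$$

*With probability at least $1-\beta$, the weights are admissible and every minimizer of $F+\gamma_w$ of rank at most $k$ has margin $\delta$.*

Given $y$, let $U_k$ and $V_k$ hold $k$ leading singular vector pairs of $M^*y/\lambda-C$. Define $\mathsf{EssCone}_k(y)=\{U_kSV_k^T:S\in\mathbb R^{k\times k}\}$.

**Theorem 7** (Spectral dictionaries). *With probability at least $1-\beta$, the weights are admissible and, if $k_w\le k$, retrieval succeeds at every $y$ with $\xi(y)\le\xi_0:=\delta/(9\kappa)$.*

An example in [12] shows that a truncated decomposition can miss $X^*$ at every positive accuracy. Theorem 7 is consistent with it, because the retrieved matrix is a different solution of (P).

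### 6.3 Iteration complexity

**Corollary 8.** *On the event of Theorem 5 or Theorem 7, suppose that Assumption 1 holds. If the dual iterates are feasible and $d(y^{(t)})-d(y^*)\le C_0t^{-\mu}$, then Algorithm 1 returns an exact solution of (P) within*

$$\Big\lceil\big(2LR^2C_0/(\lambda\xi_0)^2\big)^{1/\mu}\Big\rceil$$

*iterations. If instead the iterates are the loss gradients of the conditional-gradient method, which keeps $O(m)$ numbers between iterations, then $\lceil\kappa^2/\xi_0^2\rceil$ iterations suffice.*

### 6.4 Optimality of the margins

**Theorem 9.** *Fix any probability distribution on admissible weights.*

*a) Let $\mathcal A=\{e_1,\dots,e_N\}$ with $N\ge25k$. There is a least-squares instance for which, with probability at least $2/5$, the solution is unique, it has $k$ atoms, and an inactive atom has reduced cost at most $4\rho/(k\log\lfloor N/k\rfloor)$.*

*b) Let $\mathcal A$ be spectral with affine weights, where $n\ge4k$ and $n$ exceeds an absolute constant. There is a closed convex $F$ for which, with probability at least $2/5$, the minimizer is unique, it has rank $k$, and its largest margin is $O(\rho/(kn))$.*

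*c) Let $n\ge2k$, and let $\Phi:\mathbb R^{n\times n}\to\mathbb R^p$ be linear with $p<k\lfloor n/2\rfloor$. There is a closed convex $F$ such that, for all admissible weights with $C\in\operatorname{range}\Phi^*$, the unique minimizer has rank at most $k$ and no positive margin.*

Parts (b) and (c) show that Proposition 6 with $p=O(kn)$ is optimal in both the margin and the number of random parameters. They use nonsmooth losses. We do not know whether smooth losses allow a better spectral margin.

## 7 Cardinality after rescaling

For a fixed degenerate $b$, rescaling can turn tied atoms into active ones and increase $k_w$. We now show that this is unlikely to matter when the data contain noise. In this section,

$$f=\tfrac12\|\cdot\|^2,\qquad b\sim N(b_0,\sigma^2I),\qquad\Gamma^2=\mathbb E\|b\|^2 ,$$

where $b_0$ and $M$ are arbitrary.

Let $x^\circ$ solve the original relaxation, in which $w\equiv1$, and let $k^\circ$ be the corresponding value of $k_w$. The map $b\mapsto Mx^\circ$ has, almost everywhere, a symmetric Jacobian with eigenvalues in $[0,1]$. Given $b$, let $\Delta$ be a sum of independent Bernoulli variables whose means are these eigenvalues. Thus $\mathbb E\Delta$ is the usual number of degrees of freedom of the fit.

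**Theorem 10** (Stability of cardinality). *For every dictionary and all fixed admissible patch or affine weights,*

$$\mathbb P(k_w>k)\ \le\ \mathbb P(\Delta>k)+\sqrt{\rho m}\;\Gamma/\sigma .$$

*If $\mathcal A$ is finite, then $\Delta=k^\circ$ almost surely.*

This leads to a guarantee with no hypothesis on the rescaled problem.

**Corollary 11.** *Use the construction of §6.1, independently of $b$, with*

$$\kappa=1+\frac{6R^2\Gamma^2}{\beta\lambda^2},\qquad\rho=\min\Big\{\frac{\beta^2\sigma^2}{m\Gamma^2},\ \frac1{100\kappa^2}\Big\}.$$

*With probability at least $\mathbb P(\Delta\le k)-3\beta$, every $y$ with $\xi(y)\le\xi_0$ yields a point $\hat x\in\mathsf{EssCone}_k(y)$ such that*

$$\operatorname{card}_{\mathcal A}(\hat x)\le k\qquad\text{and}\qquad\|b-M\hat x\|\le\|b-Mx^\circ\| .$$

*For a finite dictionary, this probability is at least $\mathbb P(k^\circ\le k)-3\beta$.*

With $N\le(1+16\kappa)^m$, the quantity $1/\xi_0$ is bounded by a polynomial in $k$, $m$, $\Gamma/\sigma$, $R\Gamma/\lambda$, and $1/\beta$. In particular, the corollary applies to the lasso with any design, including designs with repeated or nearly dependent columns.

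## 8 Conclusion

The margin that governs primal retrieval can be supplied by the algorithm, through a change of dictionary that leaves (P) intact. Together with the gain from refitting, this gives exact termination for finite, spectral, and general compact dictionaries.

Two questions remain. Section 7 controls the cardinality for infinite dictionaries only through the degrees of freedom, which can far exceed the rank of a matrix solution. It would also be useful to have a map $\Phi$ that keeps the storage of the Pauli map but can be applied in nearly linear time.

## References

1. F. Alizadeh, J.-P. Haeberly, M. Overton. Complementarity and nondegeneracy in semidefinite programming. *Math. Program.* 77, 1997.
2. R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 2006.
3. A. Belloni, V. Chernozhukov. Least squares after model selection in high-dimensional sparse models. *Bernoulli* 19, 2013.
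4. S. Bhojanapalli, N. Boumal, P. Jain, P. Netrapalli. Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form. *COLT*, 2018.
5. E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57, 2011.
6. L. Caravenna, S. Daneri. The disintegration of the Lebesgue measure on the faces of a convex function. *J. Funct. Anal.* 258, 2010.
7. S. Chari, P. Rohatgi, A. Srinivasan. Randomness-optimal unique element isolation with applications to perfect matching and related problems. *SIAM J. Comput.* 24, 1995.
8. M. Díaz, P. Izquierdo Lehmann, H. Lu, J. Yang. Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436.
9. L. Ding, A. Yurtsever, V. Cevher, J. Tropp, M. Udell. An optimal-storage approach to semidefinite programming using approximate complementarity. *SIAM J. Optim.* 31, 2021.
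10. C. Dossal, M. Kachour, J. Fadili, G. Peyré, C. Chesneau. The degrees of freedom of the lasso for general design matrix. *Statist. Sinica* 23, 2013.
11. D. Drusvyatskiy, A. Lewis. Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.* 139, 2011.
12. Z. Fan, H. Fang, M. Friedlander. Cardinality-constrained structured data-fitting problems. arXiv:2107.11373.
13. M. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584.
14. M. Friedlander, S. Kubal, Y. Plan, M. Scott. Average-case thresholds for exact regularization of linear programs. arXiv:2510.13083.
15. D. Hug, R. Schneider. Hölder continuity for support measures of convex bodies. arXiv:1501.06214.
16. M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
17. Y.-K. Liu. Universal low-rank matrix recovery from Pauli measurements. arXiv:1103.2816.
18. N. Meinshausen, P. Bühlmann. Stability selection. *J. R. Stat. Soc. B* 72, 2010.
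19. K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.
20. G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* 23, 1998.
21. B. Recht, M. Fazel, P. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Rev.* 52, 2010.
22. R. Reilly. On the Hessian of a function and the curvatures of its graph. *Michigan Math. J.* 20, 1973.
23. D. Spielman, S.-H. Teng. Smoothed analysis of termination of linear programming algorithms. *Math. Program.* 97, 2003.

# Appendix

## A Proof of Theorem 3

The function $V$ is concave and upper semicontinuous, and minimizers exist only where it is finite. We may assume that its domain has interior, since otherwise the domain is a null set. Let $D$ be the Borel set of interior points at which $V$ is differentiable. Almost every point of the domain lies in $D$.

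If $\theta^*$ is a minimizer at $c\in D$, then $z(\theta^*)$ is a supergradient, so $z(\theta^*)=\nabla V(c)$. Let $K$ be the closed convex cone generated by $z(\Theta)$. The function $V$ is nondecreasing along every direction in the dual cone of $K$. Hence $\nabla V(c)\in K$.

Let $E=\{c\in D:\nabla V(c)\in B\}$. For $c\in E$ and $s\ge0$, define

$$u(c)=v(\nabla V(c)),\qquad T_sc=c+su(c),\qquad E_s=\{c\in E:V(c-su(c))\ge V(c)\}.$$

A minimizer at $c\in E$ is $\tau$-isolated exactly when $c\in E_\tau$. Since $E_\tau\subseteq E=E_0$, it suffices to bound $\mathbb P(E_0)-\mathbb P(E_\tau)$.

**Step 1: $T_s$ maps $E_r$ into $E_{r+s}$.** Let $c\in E_r$. The vector $u(c)$ lies in the dual cone and is orthogonal to $\nabla V(c)$. Monotonicity and concavity give, for all $q$,

$$V(c+q)\ \le\ V(T_sc+q)\ \le\ V(c)+\langle\nabla V(c),q\rangle .$$

Thus $T_sc\in D$, and $V$ has the same value and gradient at $T_sc$ as at $c$. It follows that $u(T_sc)=u(c)$ and $T_sc\in E_{r+s}$.

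**Step 2: $T_s$ does not decrease volume.** We claim that, for every Borel $\psi\ge0$,

$$\int_E\psi(T_sc)\,dc\ \le\ \int_{\mathbb R^p}\psi(c)\,dc . \tag{5}$$

Both sides integrate $\psi$ against Borel measures, so it suffices to treat continuous, compactly supported $\psi$. For such $\psi$, Fatou's lemma shows that the inequality passes from a sequence of maps to any almost-everywhere limit on $E$.

First consider a map $T=I+Y\circ G$, where $G$ is the Lipschitz gradient of a concave function, and $Y$ is a Lipschitz $C^1$ map with $-Y$ monotone. If $Tc=Tc'$, then

$$\langle Gc-Gc',c-c'\rangle=-\langle Gc-Gc',Y(Gc)-Y(Gc')\rangle\ge0 .$$

Cocoercivity of $-G$ forces $Gc=Gc'$, and hence $c=c'$. So $T$ is injective.

Almost everywhere, $DT=I+AH$, where $H=-DG$ is symmetric positive semidefinite and $A=-DY$ has a positive semidefinite symmetric part. The matrix $Q=I+H^{1/2}AH^{1/2}$ has the same determinant as $DT$ and satisfies $\langle Qq,q\rangle\ge\|q\|^2$. Therefore $|\det DT|\ge1$, and the area formula proves (5) for $T$.

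The gradients of the Moreau envelopes of $-V$ converge to $-\nabla V$ on $D$. We may therefore replace $G$ by $\nabla V$. Mollification then removes the $C^1$ requirement on $Y$.

It remains to approximate $sv$ by Lipschitz maps $Y_i$ with $-Y_i$ monotone. Let $\pi$ be the image under $\nabla V$ of the Gaussian measure restricted to $E$. It is carried by $B\cap K$. Choose Lipschitz maps $v_i$, with constants $\ell_i$, that converge to $sv$ $\pi$-almost everywhere. Choose $\varepsilon_i>0$ with $\varepsilon_i\ell_i^2\to0$. With $\Pi$ the projection onto $K$, set

$$W_i(\zeta)=\varepsilon_i^{-1}(\Pi-I)\big(\zeta-\varepsilon_iv_i(\zeta)\big).$$

For $\zeta\in B\cap K$, the vector $-v(\zeta)$ is normal to $K$ at $\zeta$, so $\Pi(\zeta-\varepsilon_isv(\zeta))=\zeta$. Because $I-\Pi$ is nonexpansive, $\|W_i-sv\|\le\|v_i-sv\|$ on $B\cap K$.

For any $\zeta,\zeta'$, write $a=W_i(\zeta)-W_i(\zeta')$. Firm nonexpansiveness of $I-\Pi$ gives

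$$\langle a,\zeta-\zeta'\rangle\ \le\ -\varepsilon_i\|a\|^2+\varepsilon_i\langle a,v_i(\zeta)-v_i(\zeta')\rangle\ \le\ \tfrac14\varepsilon_i\ell_i^2\|\zeta-\zeta'\|^2 .$$

Thus $Y_i(\zeta)=W_i(\zeta)-\frac14\varepsilon_i\ell_i^2\zeta$ is Lipschitz, $-Y_i$ is monotone, and $Y_i(\nabla V(c))\to su(c)$ for almost every $c\in E$. This proves (5).

**Step 3: the Gaussian estimate.** Let $\varphi$ be the density of $c$. Apply (5) to $\psi=\varphi\mathbf 1_{E_{r+s}}$, and use Step 1:

$$\mathbb P(E_{r+s})\ \ge\ \mathbb E\Big[\mathbf 1_{E_r}\exp\Big(-\frac s\eta\langle g,u(c)\rangle-\frac{s^2\|u(c)\|^2}{2\eta^2}\Big)\Big]\ \ge\ \mathbb P(E_r)-\frac{s\omega}\eta-\frac{s^2\sup\|v\|^2}{2\eta^2}.$$

Take $s=\tau/j$, sum over $r=0,s,\dots,(j-1)s$, and let $j\to\infty$. ∎

## B Proof of Lemma 4

Comparison with $x=0$ gives $\lambda\nu/2\le\lambda\gamma_w(x^*)\le f(b)$. Also $\|Mx^*\|\le R\nu$ and $\langle y^*,Mx^*\rangle=\lambda\gamma_w(x^*)\ge\lambda\nu/2$.

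Put $\tau=\lambda/(6LR^2)$. By (1), $\nu+\tau\le\kappa\tau$. Let $\hat x=(1+\tau/\nu)\tilde x$, and write

$$H=\hat x-x^*=(\tau/\nu)x^*+(1+\tau/\nu)(\tilde x-x^*).$$

The hypotheses give $\langle y^*,MH\rangle\ge\lambda\tau/2-\lambda\tau/4$ and $\|MH\|\le5R\tau/4$. By smoothness,

$$f(b-M\hat x)-f(b-Mx^*)\ \le\ -\frac{\lambda\tau}4+\frac{25}{32}LR^2\tau^2=-\frac{23}{1152}\cdot\frac{\lambda^2}{LR^2}.$$

This implies (2). ∎

## C Proof of Theorem 5

The weights are inadmissible with probability at most $2N\exp(-\rho^2/(16\eta^2))=\beta/2$.

a) Let $\Theta$ be the set of all decompositions, including the empty one, and let $h=f(b-Mx)/\lambda$. Let $z=(\nu,\nu_1,\dots,\nu_N)$ record the total mass and the mass in each patch. For

$$c=(1-\rho/2+\eta g_0,\ \eta g_1,\dots,\eta g_N),$$

the number $\langle c,z\rangle$ is the cost of the decomposition.

Let $B$ consist of the values of $z$ for which $S=\{j:\nu_j>0\}$ has at most $k$ elements. Set $v=(1,-\mathbf 1_S)$. Then $\langle v,z(\theta)\rangle$ is the mass of $\theta$ outside the patches in $S$, so $v$ is a certificate map. Moreover,

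$$\omega\le\mathbb E(g_0)_++k\,\mathbb E\max_j(-g_j)_+\le0.4+k\sqrt{2\log(N+1)}\le2k\sqrt\Lambda .$$

Hence $\delta\omega/\eta\le\beta/2$. By Theorem 3, outside an event of this probability, every optimal decomposition that uses at most $k$ patches is $\delta$-isolated.

Add mass $s$ at an atom $a$ in an unused patch, divide the isolation inequality by $s$, and let $s\downarrow0$. The result is $s_{y^*}(a)\ge\delta$.

b) Write $\xi=\xi(y)$, and assume that $x^*\ne0$. For $j\in S$ we have $s_y(\hat a_j)\le\xi$. For $j\notin S$ we have $s_y(\hat a_j)\ge\delta-\xi>\xi$. The rule therefore selects every patch in $S$, and the cone contains $\tilde x=\sum_{j\in S}\nu_j\hat a_j$.

The bound on the diameters gives $\|M(x^*-\tilde x)\|\le R\nu/(4\kappa)$. In addition,

$$\langle y^*,M(x^*-\tilde x)\rangle=\lambda\sum_{j\in S}\nu_js_{y^*}(\hat a_j)\le2\xi\lambda\nu\le\frac{\lambda\nu}{4\kappa}.$$

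Lemma 4 completes the proof. ∎

## D Proofs of Proposition 6, Theorem 7, and Corollary 8

**Lemma 12.** *Let $U\Sigma V^T$ be a compact singular value decomposition of rank at most $k$. Under (3), there is a $q$ with $\|q\|\le\frac32\sqrt k$ and $\Phi^*q=UV^T+W$, where $W=P^\perp W$ and $\|W\|\le\frac12$.*

*Proof.* The matrices $\Phi^*q-W$, with $q$ and $W$ so restricted, form a compact convex set. Its support function is $\frac32\sqrt k\|\Phi H\|+\frac12\|P^\perp H\|_*$. We must show that this dominates $\langle UV^T,H\rangle$.

We use the block decomposition of [21]. The matrix $H_0=H-P^\perp H$ has rank at most $2k$. Split $P^\perp H=H_1+H_2+\cdots$ into consecutive groups of $16k$ singular values, in decreasing order. Then $\sum_{j\ge2}\|H_j\|_F\le\|P^\perp H\|_*/(4\sqrt k)$. Hence

$$\langle UV^T,H\rangle\le\sqrt k\,\|H_0+H_1\|_F\le\tfrac32\sqrt k\Big(\|\Phi H\|+\tfrac43\sum_{j\ge2}\|H_j\|_F\Big)\le\tfrac32\sqrt k\|\Phi H\|+\tfrac12\|P^\perp H\|_* .\qquad∎$$

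*Proof of Proposition 6.* A difference of two atoms has rank at most two. By (3) and the Sudakov–Fernique inequality, $\mathbb E\|\Phi^*g\|$ is at most $4/3$ times the expected norm of a standard Gaussian matrix, and so at most $\frac83\sqrt n$. The function $|g_0|+\|\Phi^*g\|$ is $\frac53$-Lipschitz. With probability at least $1-\beta/2$, it is therefore at most

$$0.8+\tfrac83\sqrt n+\tfrac53\sqrt{2\log(2/\beta)}\ \le\ 5\sqrt\Lambda .$$

In that case the weights are admissible.

Apply Theorem 3 with $\Theta=\operatorname{dom}F$, $h=F$, $z(X)=(\|X\|_*,\Phi X)$, and $c=(w_0,\eta g)$. Let $B$ be the image under $z$ of all matrices of rank at most $k$. By (3), each point of $B$ comes from exactly one such matrix. Assign to it $v=(1,-q)$, where $q$ is the vector of least norm allowed by Lemma 12. This map is bounded and semialgebraic, hence Borel.

Since $\|X\|_*\ge\langle UV^T,X\rangle+\|P^\perp X\|_*$ for every $X$,

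$$\langle v,z(X)\rangle=\|X\|_*-\langle UV^T+W,X\rangle\ \ge\ \tfrac12\|P^\perp X\|_* .$$

The left side vanishes at $X=U\Sigma V^T$. Thus $v$ is a certificate map, and $2\delta$-isolation implies (4). Finally, $\omega\le0.4+\frac32\sqrt{kp}\le2\sqrt{kp}$, so $2\delta\omega/\eta\le\beta/2$. ∎

*Proof of Theorem 7.* Work on the event of Proposition 6 for $F(X)=f(b-MX)/\lambda$. Let $X^*=U\Sigma V^T\ne0$ be a solution of rank at most $k$, with mass $\nu=\|X^*\|_*$. Put

$$Z^*=M^*y^*/\lambda-C,\qquad Z=M^*y/\lambda-C,\qquad\xi=\xi(y),$$

so that $\|Z-Z^*\|\le\xi$.

Optimality gives $Z^*=w_0UV^T+P^\perp Z^*$. Apply (4) to $X^*+suv^T$, where $u$ and $v$ are unit vectors with $U^Tu=0$ and $V^Tv=0$, and let $s\downarrow0$. This yields $\|P^\perp Z^*\|\le w_0-\delta$. Hence $\sigma_{k+1}(Z)\le w_0-\delta+\xi$.

We now follow the usual proof of Wedin's bound. Let $Q_U=I-U_kU_k^T$, $Q_V=I-V_kV_k^T$, and $\chi=\max\{\|Q_UU\|,\|Q_VV\|\}$. Since $Z^*V=w_0U$ and $Q_UZ=Q_UZQ_V$,

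$$w_0\|Q_UU\|\le\sigma_{k+1}(Z)\|Q_VV\|+\xi .$$

The same inequality holds with $U$ and $V$ exchanged. Therefore $\chi\le\xi/(\delta-\xi)\le1/(8\kappa)$.

The matrix $\tilde X=(I-Q_U)X^*(I-Q_V)$ lies in the cone and satisfies $\|X^*-\tilde X\|_*\le2\chi\nu\le\nu/(4\kappa)$. Because $\|MH\|\le R\|H\|_*$ for all $H$ and $\|M^*y^*\|\le\lambda$, Lemma 4 applies. ∎

*Proof of Corollary 8.* The first bound follows from $\|y-y^*\|^2\le2L(d(y)-d(y^*))$.

For the second, minimize $f(b-Mx)+\lambda\tau$ over $\gamma_w(x)\le\tau\le f(b)/\lambda$, storing only $Mx$ and $\tau$. The image of this set under $M$ has diameter at most $4Rf(b)/\lambda$. After $t$ steps, the objective error is thus at most $32LR^2f(b)^2/(\lambda^2t)$ [16, Theorem 1].

Set $y^{(t)}=\nabla f(b-Mx^{(t)})$. The objective error dominates the Bregman divergence of $f$ between the current and optimal residuals, which is at least $\|y^{(t)}-y^*\|^2/(2L)$. Hence $\xi(y^{(t)})\le8LR^2f(b)/(\lambda^2\sqrt t)\le\kappa/\sqrt t$. Theorems 5 and 7 do not require $y$ to be feasible. ∎

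## E Proof of Theorem 9

**Lemma 13.** *Let $J\ge25$, and let $a_1,\dots,a_J$ lie in an interval of length $\ell>0$. Put $s=2\ell/\log J$, and let $E_1,\dots,E_J$ be independent standard exponential variables. The two largest values of $u_j=a_j+sE_j$ differ by at most $\tau s$ with probability at least $0.95(1-e^{-\tau})$.*

*Proof.* Take the interval to be $[0,\ell]$. Each $sE_j$ exceeds $\ell$ with probability $J^{-1/2}$. Fewer than two of them do so with probability at most $(1+\sqrt J)e^{-(J-1)/\sqrt J}\le0.05$. So the second-largest $u_j$ exceeds $\ell$ with probability at least $0.95$.

On this event, condition on the winning index and on all the other values. By memorylessness, the winner's lead is exponential with mean $s$. ∎

In parts (a) and (b), we construct a random instance that has the stated property with probability at least $2/5$ for each fixed choice of weights. Fubini's theorem then supplies a fixed instance.

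a) Form $k$ blocks of $J=\lfloor N/k\rfloor$ atoms. Let $m=k$, $b=2\lambda\mathbf 1$, and $s=4\rho/\log J$. Let $M$ send atom $j$ of block $i$ to $\exp(sE_{ij})$ times the $i$th coordinate vector, and send any remaining atoms to zero.

Put $u_{ij}=-\log w_{ij}+sE_{ij}$, and note that $-\log w_{ij}\in[0,2\rho]$. Then $y_i^*=\lambda\exp(-\max_ju_{ij})$. Almost surely the solution is unique and uses one atom per block. The reduced cost of atom $(i,j)$ is

$$w_{ij}\big(1-\exp(u_{ij}-\max_lu_{il})\big)\le\max_lu_{il}-u_{ij}.$$

By Lemma 13 with $\tau=1/k$, each block independently has an inactive atom of reduced cost at most $s/k$ with probability at least $0.6/k$. Some block has one with probability at least $1-e^{-0.6}>2/5$.

b) Take a maximal family $Y_1,\dots,Y_J$ of rank-$k$ orthogonal projections with $\langle Y_i,Y_j\rangle\le k/2$ for $i\ne j$. We first check that $\log J\ge c_1kn$ for an absolute constant $c_1>0$.

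For a fixed rank-$k$ projection $Y$ and a uniform rotation $O$, the function $\langle OYO^T,Y\rangle^{1/2}=\|YOY\|_F$ is $1$-Lipschitz in $O$. Its mean is at most $k/\sqrt n\le\sqrt k/2$. By concentration on $SO(n)$, it exceeds $\sqrt{k/2}$ with probability at most $e^{-c_1kn}$. Maximality and a union bound give $Je^{-c_1kn}\ge1$.

Let $s=2k\rho/\log J$, and define

$$F(X)=\min\Big\{-s\sum_j\theta_jE_j\ :\ X=\sum_j\theta_jY_j,\ \theta\ge0,\ \sum_j\theta_j=1\Big\}.$$

The gauge $\gamma_w$ is linear on positive semidefinite matrices, and $\gamma_w(Y_j)\in[k(1-\rho),k]$. Almost surely, the unique minimizer of $F+\gamma_w$ is the $Y_j$ that maximizes $sE_j-\gamma_w(Y_j)$.

By Lemma 13 with $\tau=1$, another $Y_i$ is within $s$ of optimal with probability at least $0.6$. Since $\|P^\perp Y_i\|_*=k-\langle Y_i,Y_j\rangle\ge k/2$, inequality (4) forces $\delta\le2s/k=4\rho/\log J$.

c) By a dimension count, $\ker\Phi$ contains a matrix $X_1\neq0$ supported on the first $k$ rows and first $\lfloor n/2\rfloor$ columns. It also contains a matrix $X_2\ne0$ supported on the next $k$ rows and last $\lfloor n/2\rfloor$ columns. Normalize both to unit nuclear norm. Then $\gamma_w=w_0$ on the segment between them.

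Let $F(X)=\|X-X_1\|_F^2$ on this segment and $+\infty$ elsewhere. The unique minimizer is $X_1$. Along the segment, the objective grows quadratically while $\|P^\perp X\|_*$ grows linearly, so (4) fails for every $\delta>0$. ∎

## F Proofs of Theorem 10 and Corollary 11

*Proof of Theorem 10.* Let $D_w$ and $D^\circ$ be the rescaled and original dual feasible sets. The dual solutions $y_w(b)$ and $y^\circ(b)$ are the projections of $b$ onto these sets, and $0\in(1-\rho)D^\circ\subseteq D_w\subseteq D^\circ$. The projection inequality and convexity give

$$\|y_w-y^\circ\|^2\le\|b-y_w\|^2-\|b-y^\circ\|^2\le\|b-(1-\rho)y^\circ\|^2-\|b-y^\circ\|^2\le\rho\|b\|^2. \tag{6}$$

The fitted values $z_0(b)=b-y^\circ(b)$ and $z_1(b)=b-y_w(b)$ are $1$-Lipschitz gradients of convex functions.

For an $m\times m$ matrix $J$, let $\Psi(J)$ be the sum of the coefficients of $s^j$, over $j>k$, in $\det(I+(s-1)J)$. Suppose that $J$ is symmetric with eigenvalues in $[0,1]$. Then this determinant is the generating function of a sum of independent Bernoulli variables with those means. In particular, $0\le\Psi(J)\le1$ and $\mathbb E\Psi(Dz_0)=\mathbb P(\Delta>k)$.

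The gradient $\Psi'(J)$ is obtained by extracting the same coefficients from $(s-1)\operatorname{cof}(I+(s-1)J)$. This has two consequences.

- In an eigenbasis of $J$, the matrix $\Psi'(J)$ is diagonal. Its $i$th entry is the probability that the Bernoulli variables other than the $i$th sum to $k$. Hence $\|\Psi'(J)\|\le1$.
- For a smooth map $z$, the rows of $\Psi'(Dz)$ are divergence-free. This is the Piola identity for the map $b\mapsto b+(s-1)z(b)$.

Mollify $z_0$ and $z_1$, and let $z_t=(1-t)z_0+tz_1$. The Jacobians remain symmetric with eigenvalues in $[0,1]$. With $b=b_0+\sigma g$, Gaussian integration by parts gives

$$\frac d{dt}\mathbb E\Psi(Dz_t)=\mathbb E\langle\Psi'(Dz_t),D(z_1-z_0)\rangle=\frac1\sigma\mathbb E\langle\Psi'(Dz_t)g,\ z_1-z_0\rangle\le\frac{\sqrt m}\sigma\big(\mathbb E\|z_1-z_0\|^2\big)^{1/2}.$$

Integrate over $t\in[0,1]$ and remove the mollification. The maps converge uniformly, and their Jacobians converge boundedly almost everywhere. By (6),

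$$\mathbb E\Psi(Dz_1)\le\mathbb P(\Delta>k)+\sqrt{\rho m}\,\Gamma/\sigma .$$

Next, take an optimal decomposition with $k_w$ atoms. Their images under $M$ are linearly independent, since otherwise Carathéodory's reduction would give a shorter optimal decomposition. These images are normal to $D_w$ at $y_w(b)$, and they have positive coefficients in $b-y_w(b)$. Thus $y_w(b+u)=y_w(b)$ for all small $u$ in their span.

Wherever $Dz_1$ exists, it therefore has at least $k_w$ eigenvalues equal to one. Hence $\Psi(Dz_1)=1$ almost everywhere on $\{k_w>k\}$, which proves the stated inequality.

Finally, let $\mathcal A$ be finite, so that $D^\circ$ is a polyhedron. For almost every $b$, the point $y^\circ$ lies in the relative interior of a face $\mathcal F$, and $b-y^\circ$ lies in the relative interior of its normal cone. There $Dz_0$ is an orthogonal projection, and $\Delta=m-\dim\mathcal F$. The preceding argument gives $k^\circ\le\Delta$.

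If $k^\circ<\Delta$, then $b$ lies in the sum of $\mathcal F$ and the span of fewer than $m-\dim\mathcal F$ vectors $Ma$. There are finitely many such sets, and each is null. So $k^\circ=\Delta$ almost surely. ∎

*Proof of Corollary 11.* By Markov's inequality, $\|b\|^2\le\Gamma^2/\beta$ except with probability $\beta$. In that case (1) holds, and the event of Theorem 5 fails with conditional probability at most $\beta$. By Theorem 10, the probability that the weights are admissible and $k_w>k$ is at most $\mathbb P(\Delta>k)+\beta$.

Outside these three events, retrieval succeeds at every $y$ with $\xi(y)\le\xi_0$. If $x^*=0$, then $b\in D_w\subseteq D^\circ$, so $Mx^\circ=0$ and we take $\hat x=0$. Otherwise, both projections have norm at most $\|b\|$, and (6) gives

$$f(b-Mx^*)-f(b-Mx^\circ)=\tfrac12\big(\|y_w\|^2-\|y^\circ\|^2\big)\le\sqrt\rho\,\|b\|^2\le\frac1{10\kappa}\cdot\frac{\kappa\lambda^2}{6R^2}=\frac{\lambda^2}{60R^2}.$$

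The gain in (2), with $L=1$, covers this difference. ∎
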